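# The Minimax Cost of Kendall Tau Mismatch in Guessing Independent Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string of $n$ independent bits is to be guessed. The guesser knows the likelier value of each bit and the multiset of error probabilities, but its ranking of the bits by reliability may be wrong by $d$ in Kendall tau distance. We determine the minimax logarithmic ratio of mismatched to optimal guesswork, in the worst case over the multiset, to within $O(\ln n)$. The formula is explicit and holds for every $n$, every $d$ and every positive moment. For expected guesswork it is asymptotic to $\sqrt{(\pi^2/3-4\ln^2 2)\,d}$ when $\ln^2 n\ll d\ll n^2$, and it reaches its ceiling $n\ln(4/3)$ at $d=n^2/9$. A single guessing function that uses only the ranking meets all of these bounds to within $O(n^{1/3}\ln^{2/3}n)$. For independent symbols from arbitrary finite alphabets, with $n$ ranked candidates in total, we prove the upper bound $\sqrt{6d}+O(\ln n)$.

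## I. Introduction

Let $Z$ be a random subset of $[n]=\{1,\dots,n\}$ that contains each $i$ independently with probability $p_i\le 1/2$. For instance, $Z$ may be the set of wrong hard decisions in a received word. A guessing function $G$ numbers the $2^n$ subsets, and a guesser who follows it finds $Z$ after $G(Z)$ attempts. An optimal function $G_p$ proceeds by decreasing probability [1], [2]. Suppose that the bits are labeled in what the guesser believes to be decreasing order of $p_i$. The error in that belief is the Kendall tau distance
$$K(p)=\#\{(i,j): i<j,\ p_i<p_j\}.$$

We ask how much such an error must cost. For the moment of order $\rho>0$, the cost of $G$ is
$$\Delta_\rho(G,p)=\frac1\rho\ln\frac{\mathbb E_p[G^\rho]}{\mathbb E_p[G_p^\rho]}.$$
A guesser who trusts its model can pay a cost linear in $n$ for one adjacent transposition (Example 1). We show that the best guesser facing at most $d$ transpositions pays, in the worst case and up to $O(\ln n)$, exactly
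$$\Lambda_\rho(n,d)=\min_{\lambda\ge0}\Big\{\lambda n+2\sqrt{d\,C_\rho(\lambda)}\Big\},\tag{1}$$
where
$$C_\rho(\lambda)=\int_0^\infty\Big[\ln\big(1+(2e^{\rho u}-1)^{-1/\rho}\big)-(\ln2-u)_+-\lambda\Big]_+du .$$

Our contributions are (1) this formula, for a guesser who knows the multiset of the $p_i$, (2) one guessing function that attains it up to $O(n^{1/3}\ln^{2/3}n)$ without knowing that multiset, $d$ or $\rho$, and (3) a square-root upper bound for arbitrary alphabets. The main tool is a deformation of the reliability profile that limits its slope, at a price bounded independently of the profile.

### A. Related Work

Our starting point is the work of Mariona, Esfahanizadeh, D'Oliveira and Médard [3]. They identify the additive first-moment cost of mismatch with a probability-weighted Kendall tau divergence, bound it by total variation, and ask about higher moments. For strings, their divergence ranges over pairs of the $2^n$ outcomes, and their bound has a factor of order $2^n$. We apply the Kendall tau distance to the $n$ coordinates, treat all moments, and optimize over the guesser. Their weighting reappears as an exact measure of mismatch at $\rho=0$.

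Sundaresan [4] reduced minimax guessing over a family of sources to an information radius, up to a logarithmic term. We use this reduction, and our task is to evaluate the radius of a Kendall tau ball. Salamatian et al. [5] found the asymptotics of mismatched guesswork for i.i.d. sources. Miyamoto, Combes and Yang [6] study mismatched exponents of noise-guessing decoders. Razeghi [7] gives a minimax ordering under channel uncertainty, with logarithmic regret for parametric families having polynomial covering numbers. The families considered here have $n$ parameters.

Rankings of bits are the input of the ORBGRAND decoder of Duffy, An and Médard [8]. Li and Zhang [9] showed that a channel-dependent variant achieves the symmetric capacity, and Wan and Zhang [10] optimized rank-based orders for a given channel. These analyses take the ranking to be correct. To our knowledge, even the order of growth in $d$ of the minimax cost of an incorrect ranking was not known.

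Section II fixes notation, and Section III proves the formula (1). Section IV treats guessers who know only the ranking and gives an application to decoding. Section V treats larger alphabets, and Section VI lists open questions.

## II. Preliminaries

Throughout, $n\ge2$ and the constants in $O(\cdot)$ are absolute. A *source* is a vector $p\in[0,1/2]^n$, and $P_p$ is the corresponding law of $Z$. Subsets of $[n]$ are called *patterns*. A vector is *sorted* if it is nonincreasing. For a sorted source $q$, let $\mathcal B(q,d)$ be the set of rearrangements $p$ of $q$ with $K(p)\le d$.

**Definition 1.** We extend the cost to $\rho=0$ and $\rho=\infty$ by
$$\Delta_0(G,p)=\mathbb E_p\ln\frac{G}{G_p},\qquad \Delta_\infty(G,p)=\max_{z:P_p(z)>0}\ln\frac{G(z)}{R_p(z)}.$$
Here $R_p(z)=\#\{y:P_p(y)\ge P_p(z)\}$, which equals $G_p(z)$ when there are no ties. For $\rho\in[0,\infty]$, the *minimax cost of mismatch* is
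$$\Pi_\rho(n,d)=\sup_{q\text{ sorted}}\ \min_G\ \max_{p\in\mathcal B(q,d)}\Delta_\rho(G,p).$$

As in [3], an inversion between nearly equal probabilities can be discounted.

**Definition 2.** For $1/2\ge a>a'\ge0$, put
$$\omega_0(a,a')=2(a-a'),\qquad \omega_\rho(a,a')=\frac{a-a'}{a+a'-2aa'}\quad(0<\rho<\infty),\qquad\omega_\infty(a,a')=1.$$
The *weighted Kendall tau distance* is $K_\rho(p)=\sum_{i<j:\,p_i<p_j}\omega_\rho(p_j,p_i)$.

All weights are at most $1$, so $K_\rho\le K$. The quantity $K_0/2$ is the divergence of [3], evaluated on the vector of error probabilities.

We write $H_\gamma$ and $D_\gamma$ for the Rényi entropy and divergence of order $\gamma$, in nats. Thus $D_{1+\rho}(P\|Q)=\rho^{-1}\ln\sum P^{1+\rho}Q^{-\rho}$, with the usual limits at $\rho=0$ and $\rho=\infty$. For finite $\rho$, the *tilt* $\tilde p$ of $p$ is the source with $P_{\tilde p}\propto P_p^{1/(1+\rho)}$. It is obtained by applying to each coordinate an increasing map $a\mapsto\tilde a$ that fixes $0$ and $1/2$. For $\rho=\infty$ we put $\tilde p=p$.

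The following reduction is due to Arıkan [2] and Sundaresan [4].

**Lemma 1.** *(a) If $\rho<\infty$ and $G$ lists the patterns by decreasing probability under a distribution $Q$, then $\Delta_\rho(G,p)\le D_{1+\rho}(P_{\tilde p}\|Q)+\ln(n+1)$.*

*(b) For every $G$ there is a distribution $Q$ such that $\Delta_\rho(G,p)\ge D_{1+\rho}(P_{\tilde p}\|Q)-\ln(n+1)$ for all $p$ and all $\rho\in[0,\infty]$.*

*Proof:* For finite $\rho$, let $\|F\|=(\mathbb E_pF^\rho)^{1/\rho}$, read as $\exp\mathbb E_p\ln F$ at $\rho=0$. Substitution gives
$$\ln\|1/Q\|=H_{1/(1+\rho)}(P_p)+D_{1+\rho}(P_{\tilde p}\|Q).\tag{2}$$
Listing by decreasing $Q$ gives $G\le1/Q$. Conversely, for any $G$, the function $Q=1/(cG)$ is a distribution, where $c=\sum_{i\le2^n}1/i\le n+1$. Applied to $G_p$, these two facts give
$$H_{1/(1+\rho)}(P_p)-\ln(n+1)\le\ln\|G_p\|\le H_{1/(1+\rho)}(P_p).$$
Applied to $G$, they then give (a) and (b). For $\rho=\infty$, part (b) follows with the same $Q$ from $R_p\le1/P_p$. ∎

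We now introduce the functions behind (1). Fix $\rho\in[0,\infty]$. For $v\ge0$, let
$$g(v)=\frac1{1+e^v},\qquad b(v)=\frac1{1+e^{-\rho v}},\qquad\psi(v)=\int_0^vb(t)\,dt,$$
with $b\equiv1$ if $\rho=\infty$. Then $g\le1/2\le b\le1$, so $v/2\le\psi(v)\le v$. In the variable $u=\psi(v)$, define
$$f(u)=\ln(1+e^{-v}),\qquad\alpha(u)=-f'(u)=\frac{g(v)}{b(v)},\qquad J(u)=f(u)-(\ln2-u)_+ .$$

The function $\alpha$ is strictly decreasing with values in $(0,1]$, and $f(u)\le e^{-u}$. Hence $J$ increases strictly from $J(0)=0$ to a peak $\lambda^*=f(\ln2)\ge\ln(5/4)$, and then decreases strictly to $0$. Put $J=0$ on the negative axis, and let
$$C_\rho(\lambda)=\int(J(u)-\lambda)_+\,du\qquad(\lambda\ge0).$$
For $0<\rho<\infty$ we have $\psi(v)=\rho^{-1}\ln\frac{1+e^{\rho v}}2$, so this agrees with the Introduction. We define $\Lambda_\rho$ by (1) for all $\rho\in[0,\infty]$. Equivalently,
$$\Lambda_\rho(n,d)=\inf_{\lambda\ge0,\ \mu>0}\{\lambda n+C_\rho(\lambda)/\mu+\mu d\}.\tag{3}$$
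Note that $\Lambda_\rho(n,d)\le\lambda^*n$.

## III. Guesswork and the Kendall Tau Distance

We first observe that the function $G_q$ studied in [3] can be far from minimax.

**Example 1.** Let $q=(\frac14,\dots,\frac14,0)$, and obtain $p$ by exchanging the last two entries, so that $K(p)=1$. The function $G_q$ begins with all $2^{n-1}$ patterns that avoid $n$, so $\mathbb E_pG_q\ge2^{n-3}$. On the other hand, $\mathbb E_pG_p\le e^{H_{1/2}(P_p)}=(1+\sqrt3/2)^{n-1}$. Thus $\Delta_1(G_q,p)\ge0.069n-O(1)$.

The trouble is the jump in $q$. The next lemma bounds the effect of changing the reliability assigned to one bit, and of exchanging two bits. For $a\in[0,1/2]$, let
$$w(a)=\ln\frac{1-\tilde a}{\tilde a}\in[0,\infty],\qquad D(a,v)=D_{1+\rho}\big(\mathrm{Ber}(\tilde a)\,\|\,\mathrm{Ber}(g(v))\big).$$

**Lemma 2.** *Let $0\le\varphi\le\varphi'<\infty$. Then*
$$D(a,\varphi)\le\int_0^\infty\Big[(b(v)-g(v))\,\mathbf 1\{w(a)\le v<\varphi\}+g(v)\,\mathbf 1\{\varphi\le v<w(a)\}\Big]dv.\tag{4}$$
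*For $a>a'$,*
$$D(a,\varphi')+D(a',\varphi)-D(a,\varphi)-D(a',\varphi')\le\omega_\rho(a,a')\,\big(\psi(\varphi')-\psi(\varphi)\big).\tag{5}$$
*Finally, with $u=\psi(v)$,*
$$D(0,v)=f(u),\qquad D(\tfrac12,v)=f(u)+u-\ln2.\tag{6}$$

*Proof:* Differentiation gives $\partial_vD(a,v)=m(a,v)-g(v)$ almost everywhere. For finite $\rho$,
$$m(a,v)=\frac{ay}{ay+1-a},\qquad y=e^{\rho v}\ge1,$$
and for $\rho=\infty$, $m(a,v)=\mathbf 1\{v\ge w(a)\}$. In all cases $0=m(0,v)\le m(a,v)\le m(\frac12,v)=b(v)$. Also, $D(a,v)$ vanishes at $v=w(a)$, in the limiting sense if $a=0$. Integrating from $w(a)$ gives (4) and (6).

The left side of (5) is $\int_\varphi^{\varphi'}(m(a,v)-m(a',v))\,dv$, so it suffices to bound the integrand by $\omega_\rho(a,a')\,b(v)$. This is immediate for $\rho\in\{0,\infty\}$. Otherwise let $s=a+a'-2aa'\le1/2$. Then
$$m(a,v)-m(a',v)=\frac{(a-a')y}{aa'y^2+sy+(1-a)(1-a')}\le\frac{(a-a')y}{sy+1-s}\le\frac{a-a'}s\cdot\frac y{y+1},$$
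and $y/(y+1)=b(v)$. ∎

By (5), transpositions are cheap if the assigned reliabilities increase slowly on the scale $\psi$. We obtain such reliabilities by shearing the graph of the true ones: the position at which the graph crosses level $v$ is moved by $(\psi(v)-\ln2)/\mu$.

**Lemma 3.** *Let $q$ be sorted, $\rho\in[0,\infty]$ and $\mu>0$. There is a sorted source $q^\sharp$ such that, for every rearrangement $p$ of $q$ and every $\lambda\ge0$,*
$$D_{1+\rho}(P_{\tilde p}\|P_{q^\sharp})\le\lambda n+C_\rho(\lambda)/\mu+\mu K_\rho(p).$$

*Proof:* Let $w_i=w(q_i)$, a nondecreasing sequence, and let $T(v)=\#\{i:w_i\le v\}$. For $\xi\in[0,1)$, define
$$\varphi_i=\min\Big\{v\ge0:\ T(v)+\frac{\psi(v)-\ln2}\mu+\xi\ge i\Big\},\qquad q_i^\sharp=g(\varphi_i).$$
The minimum exists because the function of $v$ is increasing, right-continuous and unbounded. Raising $\psi(v)$ by $\mu$ raises that function by at least $1$. Hence
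$$0\le\psi(\varphi_{i+1})-\psi(\varphi_i)\le\mu.\tag{7}$$
The divergence in the statement equals $\sum_iD(p_i,\varphi_i)$.

Consider first $p=q$. Put $k(v)=\lfloor(\psi(v)-\ln2)/\mu+\xi\rfloor$. Then $w_i\le v$ if and only if $i\le T(v)$, and $\varphi_i\le v$ if and only if $i\le T(v)+k(v)$. Let $v^*=\psi^{-1}(\ln2)$ and $T^*=T(v^*)$.

- If $v<v^*$, then $k(v)\le0$ and $T(v)\le T^*$. No index has $\varphi_i\le v<w_i$, and at most $\min\{T^*,-k(v)\}$ indices have $w_i\le v<\varphi_i$.
- If $v>v^*$, then $k(v)\ge0$ and $T(v)\ge T^*$. No index has $w_i\le v<\varphi_i$, and at most $\min\{n-T^*,k(v)\}$ indices have $\varphi_i\le v<w_i$.

Take $\xi$ uniform, so that $\mathbb E\,k(v)=(\psi(v)-\ln2)/\mu$. Sum (4) over $i$, apply Jensen's inequality to the minima, and substitute $u=\psi(v)$. This gives
$$\mu\,\mathbb E\sum_iD(q_i,\varphi_i)\le\int_0^{\ln2}(1-\alpha)\min\{\mu T^*,\ln2-u\}\,du+\int_{\ln2}^\infty\alpha\,\min\{\mu(n-T^*),u-\ln2\}\,du.$$
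We have $J'=1-\alpha$ on the first interval and $J'=-\alpha$ on the second, and $J$ vanishes at $0$ and at $\infty$. By Fubini's theorem, the right side equals
$$\int_{\ln2-\mu T^*}^{\ln2+\mu(n-T^*)}J(u)\,du.$$
This interval has length $\mu n$, so the integral is at most $\lambda\mu n+C_\rho(\lambda)$ for every $\lambda\ge0$. Fix a value of $\xi$ for which $\sum_iD(q_i,\varphi_i)$ is at most its mean.

A general $p$ is reached from $q$ by running bubble sort backwards. This uses one adjacent transposition for each inverted pair, and each moves a larger entry behind a smaller one. By (5) and (7), these transpositions add at most $\mu K_\rho(p)$ in total. ∎

The converse needs only sources with entries $0$ and $1/2$. Its last step is the usual argument that bounds an information radius by exhibiting a prior whose output distribution is the proposed center (see [11]).

**Lemma 4.** *For all $n$, $d\ge0$ and $\rho\in[0,\infty]$, there is a sorted $q\in\{0,\frac12\}^n$ such that every distribution $Q$ satisfies*
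$$\max_{p\in\mathcal B(q,d)}D_{1+\rho}(P_p\|Q)\ge\Lambda_\rho(n,d)-O(\ln n).$$

*Proof:* We may assume $d>0$ and $n\ge10$, since otherwise $\Lambda_\rho=O(1)$.

*Step 1: parameters.* For $\lambda\in[1/n,\lambda^*-1/n]$, the set $\{J\ge\lambda\}$ is an interval $[u_-,u_+]$ containing $\ln2$. Write
$$L=u_+-u_-,\qquad k=\ln2-u_-,\qquad C=C_\rho(\lambda).$$
Since $f(u)\le e^{-u}$, we have $L\le\ln n$. Let $\mu_1>0$ solve $C/\mu_1^2+33L/\mu_1=d$, and let $\mu_2=L/n$. Both are continuous in $\lambda$. Set $\mu=\max\{\mu_1,\mu_2\}$.

We claim that some $\lambda$ satisfies
$$\Lambda_\rho(n,d)\le(\lambda L+2C)/\mu+33L+1.\tag{8}$$
If $\mu_1=\mu_2$ for some $\lambda$, this follows from (3). If $\mu_1>\mu_2$ throughout, it follows from (3) with $\lambda=1/n$. If $\mu_2>\mu_1$ throughout, take $\lambda=\lambda^*-1/n$ and use $\Lambda_\rho\le\lambda^*n=\lambda L/\mu+1$. Fix such a $\lambda$.

We have $f(u_+)=\lambda$ and $f(u_-)=\lambda+k$. The definition of $C$ and an integration by parts give
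$$\int_{u_-}^{u_+}f(u)\,du=\lambda L+C+\frac{k^2}2,\qquad\int_{u_-}^{u_+}\alpha(u)(u-\ln2)\,du=C-\frac{k^2}2.\tag{9}$$

*Step 2: a random source.* Let $N=\lfloor L/\mu\rfloor\le n$. For $i\le N$, put $u_i=u_-+\mu(i-\frac12)$ and $v_i=\psi^{-1}(u_i)$. Let $A\subseteq[N]$ contain each $i$ independently with probability $\alpha(u_i)$. Let $p^A$ be $1/2$ on $A$ and $0$ elsewhere, and write $P_A=P_{p^A}$. Let $Q_0$ be the law of the source that equals $g(v_i)$ for $i\le N$ and $0$ afterwards. By (6),
$$D_{1+\rho}(P_A\|Q_0)=\sum_{i\le N}f(u_i)+X,\qquad X=\sum_{i\in A}(u_i-\ln2).\tag{10}$$
The same statistic controls the number of inversions:
$$K(p^A)=\sum_{i\in A}\Big(i-\frac12\Big)-\frac{|A|^2}2=\frac X\mu+\frac{k|A|}\mu-\frac{|A|^2}2\le\frac X\mu+\frac{k^2}{2\mu^2}.\tag{11}$$

For a function $F$ on $[u_-,u_+]$, the sum $\sum_{i\le N}F(u_i)$ differs from $\mu^{-1}\int F$ by at most the total variation of $F$ plus $\sup|F|$. This error is at most $2$ for $F=f$, and at most $3L$ for $F(u)=\alpha(u)(u-\ln2)$. Therefore, whenever $|X-\mathbb EX|\le30L$, (8)–(11) give
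$$K(p^A)\le\frac C{\mu^2}+\frac{33L}\mu\le d,\qquad D_{1+\rho}(P_A\|Q_0)\ge\Lambda_\rho(n,d)-66L-3.\tag{12}$$

This event has probability at least $n^{-1/2}$. Indeed, $X-\mathbb EX$ is a sum of independent centered terms bounded by $L$, with standard deviation $\sigma\le L\sqrt n$. If $\sigma\le15L$, Chebyshev's inequality gives probability at least $3/4$. Otherwise, the standard normal measure of $[-30L/\sigma,30L/\sigma]\subseteq[-2,2]$ is at least $3L/\sigma$. The Berry–Esseen error is at most $L/\sigma$ at each endpoint, which leaves at least $L/\sigma$.

By restricting to one value of $|A|$, we obtain a family $\mathcal E$ of sets of equal size that satisfy (12), with $\Pr[A\in\mathcal E]\ge(n+1)^{-3/2}$. The sources $p^A$ with $A\in\mathcal E$ all lie in one ball $\mathcal B(q,d)$.

*Step 3: comparison with any $Q$.* Let $W_A$ be the law of a subset of $A$ that keeps each $i\in A$ independently with probability $b(v_i)$. Since $\alpha(u_i)b(v_i)=g(v_i)$, the average of $W_A$ over $A$ is $Q_0$. Hence $\mathbb E_A\mathbb E_{W_A}[Q/Q_0]\le1$, and some $A\in\mathcal E$ has
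$$\mathbb E_{W_A}[Q/Q_0]\le(n+1)^{3/2}.$$
For $0<\rho<\infty$ we have $W_A\propto P_A^{1+\rho}Q_0^{-\rho}$. By Jensen's inequality,
$$D_{1+\rho}(P_A\|Q)-D_{1+\rho}(P_A\|Q_0)=\frac1\rho\ln\mathbb E_{W_A}\big[(Q_0/Q)^\rho\big]\ge-\ln\mathbb E_{W_A}[Q/Q_0].$$
The inequality between the outer terms also holds for $\rho=0$, where $W_A=P_A$. It holds for $\rho=\infty$ because $W_A$ is then the point mass at $A$, and the pattern $A$ maximizes $P_A/Q_0$. Together with (12), this proves the lemma. ∎

We can now prove the main result. The upper bound for $\rho=\infty$ needs one more lemma and is given in the Appendix.

**Theorem 1.** *For all $n\ge2$, $d\ge0$ and $\rho\in[0,\infty]$,*
$$\Pi_\rho(n,d)=\Lambda_\rho(n,d)+O(\ln n),$$
*with an absolute constant. The same holds if $K$ is replaced by $K_\rho$ in the definition of $\mathcal B(q,d)$.*

*Proof:* The lower bound follows from Lemmas 1(b) and 4, because $\tilde p=p$ for sources with entries $0$ and $1/2$. It persists for the larger ball defined by $K_\rho$.

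For the upper bound with $\rho<\infty$, choose $\lambda$ and $\mu$ that come within $1$ of the infimum in (3). Guess by decreasing $P_{q^\sharp}$. Lemmas 1(a) and 3 bound the cost by $\Lambda_\rho(n,d)+1+\ln(n+1)$ for every rearrangement $p$ of $q$ with $K_\rho(p)\le d$. ∎

The formula simplifies at both ends of the range of $d$. Let $\kappa_\rho=2\sqrt{C_\rho(0)}$ and $\alpha^*=\alpha(\ln2)$.

**Corollary 1.** *(a) $\Lambda_\rho(n,d)\le\kappa_\rho\sqrt d$. If $\rho$ is fixed, $d/\ln^2n\to\infty$ and $d/n^2\to0$, then $\Pi_\rho(n,d)\sim\kappa_\rho\sqrt d$.*

*(b) $\Lambda_\rho(n,d)=\lambda^*n$ if and only if $d\ge\frac12\alpha^*(1-\alpha^*)n^2$.*

*Proof:* We have $\Lambda_\rho/\sqrt d=\min_\lambda\{\lambda n/\sqrt d+2\sqrt{C_\rho(\lambda)}\}$. This is at most $\kappa_\rho$, and it tends to $\kappa_\rho$ as $n/\sqrt d\to\infty$ because $C_\rho$ is continuous at $0$. Theorem 1 gives (a).

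For (b), $J$ is convex on each side of its peak, where its one-sided slopes are $1-\alpha^*$ and $-\alpha^*$. Comparison with the two tangent lines gives
$$C_\rho(\lambda)\ge\frac{(\lambda^*-\lambda)^2}{2\alpha^*(1-\alpha^*)}\qquad(0\le\lambda<\lambda^*),$$
and the ratio of the two sides tends to $1$ as $\lambda\to\lambda^*$. So $2\sqrt{dC_\rho(\lambda)}\ge(\lambda^*-\lambda)n$ holds for all $\lambda$ exactly under the stated condition. ∎

**Example 2.** Since $C_\rho(0)=\int_0^\infty f-\frac12\ln^22$, standard values of the dilogarithm give the following constants.

| $\rho$ | $f(u)$ | $\kappa_\rho$ | $\lambda^*$ | threshold in (b) |
|---|---|---|---|---|
| $0$ | $\ln(1+e^{-2u})$ | $\sqrt{\pi^2/6-2\ln^22}\approx0.827$ | $\ln\frac54$ | $3n^2/25$ |
| $1$ | $-\ln(1-e^{-u}/2)$ | $\sqrt{\pi^2/3-4\ln^22}\approx1.170$ | $\ln\frac43$ | $n^2/9$ |
| $\infty$ | $\ln(1+e^{-u})$ | $\sqrt{\pi^2/3-2\ln^22}\approx1.526$ | $\ln\frac32$ | $n^2/9$ |

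For expected guesswork, a ranking that may invert about $2/9$ of all pairs therefore has the same worst-case cost as no ranking at all, up to $O(\ln n)$.

## IV. Guesswork and a Ranking Alone

The guessing function of Theorem 1 depends on $q$, $d$ and $\rho$. This dependence can be removed because $q^\sharp$ is always sorted. We use the regret bound of Kotłowski, Koolen and Malek [12] for online isotonic regression under entropic loss. Multiplying their forecasts gives a distribution $Q^*$ on patterns such that, for every sorted $q$ and every $z$,
$$P_q(z)\le e^{\varepsilon_n}Q^*(z),\qquad\varepsilon_n=O(n^{1/3}\ln^{2/3}n).\tag{13}$$
Let $U$ list the patterns by decreasing $Q^*$. It depends only on $n$.

**Theorem 2.** *For every source $p$ and every $\rho\in[0,\infty]$,*
$$\Delta_\rho(U,p)\le\Lambda_\rho\big(n,K_\rho(p)\big)+O(n^{1/3}\ln^{2/3}n).$$

*Proof:* Apply Lemma 3 to the sorted rearrangement of $p$, and apply (13) to $q^\sharp$. Taking the infimum over $\lambda$ and $\mu$ gives
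$$D_{1+\rho}(P_{\tilde p}\|Q^*)\le\Lambda_\rho\big(n,K_\rho(p)\big)+\varepsilon_n.\tag{14}$$
For $\rho<\infty$, Lemma 1(a) completes the proof. The case $\rho=\infty$ is in the Appendix. ∎

By Theorem 1, the worst-case cost of $U$ is optimal up to a factor $1+o(1)$ for each fixed $\rho$ whenever $d\gg n^{2/3}\ln^{4/3}n$.

These bounds also determine the rate lost by a decoder with a faulty ranking. Consider a binary linear code with $r$ parity checks. A *syndrome decoder* estimates $Z$ from the parity-check matrix and the syndrome of $Z$, without knowing $p$.

**Corollary 2.** *(a) Let the parity-check matrix be uniformly random, and let the decoder return the first pattern of $U$ with the observed syndrome. For every $p$ and $0<\rho\le1$, the error probability is at most*
$$\exp\Big(\rho\big[H_{1/(1+\rho)}(P_p)+\Lambda_\rho(n,K_\rho(p))+\varepsilon_n-r\ln2\big]\Big).$$

*(b) For all $n$ and $d$ there is a sorted $q$ with the following property. If a possibly random code and syndrome decoder have error probability at most $\eta$ for every $p\in\mathcal B(q,d)$, then*
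$$r\ln2\ge H_1(P_q)+\Lambda_0(n,d)-2\eta n-O(\ln n).$$

*Proof:* In (a), the union bound shows that the error probability given $Z$ is at most $\min\{1,2^{-r}U(Z)\}\le(2^rQ^*(Z))^{-\rho}$. Now use (2) and (14).

In (b), take $q$ from Lemma 4 with $\rho=0$. Each realization of the code and decoder recovers at most $2^r$ patterns. So the set $S$ of patterns recovered with probability at least $1/2$ has $|S|\le2^{r+1}$, and $P_p(S)\ge1-2\eta$ on the ball. Choose a distribution $Q$ that is at least $2^{-r-2}$ on $S$ and at least $2^{-n-1}$ everywhere. For every $p$ in the ball,
$$H_1(P_q)+D_1(P_p\|Q)=\mathbb E_p\ln(1/Q)\le\big(r+2+2\eta(n+1)\big)\ln2.$$
Lemma 4 gives the claim. ∎

Let $d=\tau n^2$, so that $\Lambda_\rho(n,d)=n\Lambda_\rho(1,\tau)$. As $\rho\to0$, we have $C_\rho(\lambda)\to C_0(\lambda)$ by dominated convergence, and the Rényi entropy of a bit tends uniformly to its Shannon entropy. Hence the worst-case asymptotic rate loss of randomized linear codes under syndrome decoding, relative to a decoder that knows $p$, is exactly $\Lambda_0(1,\tau)$ nats per bit.

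## V. Guesswork and Larger Alphabets

The square-root bound does not depend on the symbols being binary. Partition $[n]$ into alphabets, one for each position of a string, so that the elements of $[n]$ are the ranked candidate symbols.

**Definition 3.** A vector $s\in[0,1]^n$ is a *score vector* if its sum over each alphabet is at least $1$. The law $P_s$ picks one symbol from each alphabet, independently and with probability proportional to $s$.

The scores may be the symbol probabilities, or the likelihood ratios against the best symbol in the same position. We define $K(s)$ and $\Delta_\rho(G,s)$ as before.

**Theorem 3.** *Fix a partition of $[n]$ and let $0\le\rho<\infty$.*

*(a) For every multiset of scores and every $d$, some $G$ satisfies $\Delta_\rho(G,s)\le\sqrt{6d}+O(\ln n)$ for all score vectors $s$ with that multiset and $K(s)\le d$.*

*(b) Some $G$, depending only on the partition, satisfies $\Delta_\rho(G,s)\le\sqrt{6K(s)}+O\big((1+\rho)n^{1/3}\ln^{4/3}n\big)$ for all score vectors $s$.*

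*Proof:* There are at most $2^n$ strings, so Lemma 1(a) still holds. The tilt of $P_s$ has scores $s_i^{1/(1+\rho)}$, which form a score vector with the same inversions. It is therefore enough to bound $D_{1+\rho}(P_s\|Q)$ for score vectors $s$ and a suitable $Q$.

(a) Put $w_i=-\ln s_i$. For $\varphi\in[0,\infty)^n$, let $Q_\varphi$ pick symbols independently with probability proportional to $e^{-\varphi_i}$. Each normalizing sum of $s$ is at least $1$, and $\ln(x'/x)\le(x'-x)_+$ for $x\ge1$. Hence
$$D_\infty(P_s\|Q_\varphi)\le\sum_i\ell(w_i,\varphi_i),\qquad\ell(w,\varphi)=(\varphi-w)_++(e^{-\varphi}-e^{-w})_+.\tag{15}$$
Let $T(v)=\#\{i:w_i\le v\}$, which depends only on the multiset. Put $\chi(v)=v+1-e^{-v}$ and
$$\varphi_i=\min\{v\ge0:T(v)+\chi(v)/\mu\ge i\}.$$
If the $w_i$ are arranged in nondecreasing order, then $\varphi_i\le w_i$, and at most $\chi(v)/\mu$ indices have $\varphi_i\le v<w_i$. The sum in (15) is then at most $\mu^{-1}\int_0^\infty e^{-v}\chi(v)\,dv=3/(2\mu)$.

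As in (7), $0\le\chi(\varphi_{i+1})-\chi(\varphi_i)\le\mu$. The derivative $\partial_v\ell(w,v)$ takes the values $1$ and $-e^{-v}$, which differ by $\chi'(v)$. So each adjacent transposition adds at most $\mu$ to the sum. A suitable $\mu$ now gives $D_\infty(P_s\|Q_\varphi)\le\sqrt{6d}+1$, and (a) follows from $D_{1+\rho}\le D_\infty$.

(b) Let $\epsilon=(\ln^2n/n)^{1/3}$. Form $s'$ by rounding each positive score up to an integer power of $e^{-\epsilon}$, and put $s_i''=\max\{s'_i,1/n\}$. Then $K(s'')\le K(s)$, and (15) gives $D_\infty(P_{s'}\|P_{s''})\le1$.

In each position, the log-likelihood ratio $Y$ of $P_s$ to $P_{s'}$ lies in an interval of length $\epsilon$ and satisfies $\mathbb E_se^{-Y}=1$. Hoeffding's lemma gives $\mathbb E_sY\le\epsilon^2/8$, and a second application gives $D_{1+\rho}(P_s\|P_{s'})\le(1+\rho)n\epsilon^2/8$.

There are at most $(n+1)^{2+(\ln n)/\epsilon}$ possible multisets for $s''$ and at most $n^2$ possible values of $K(s'')$. Let $Q$ be the uniform mixture of the corresponding distributions $Q_\varphi$ from (a). Then
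$$D_{1+\rho}(P_s\|Q)\le D_{1+\rho}(P_s\|P_{s'})+D_\infty(P_{s'}\|Q)\le\frac{(1+\rho)n\epsilon^2}8+\sqrt{6K(s)}+O\Big(\frac{\ln^2n}\epsilon\Big),$$
which proves (b). ∎

A binary source is the special case with scores $1$ and $p_i/(1-p_i)$ in position $i$, where the first symbols of all positions are ranked ahead of the others. By Corollary 1, the constant $\sqrt6$ cannot be replaced by one smaller than $\kappa_\rho$.

## VI. Conclusions and Future Work

For independent bits, we determined the worst-case minimax cost of a wrong ranking for every moment, up to a polynomial factor in the number of guesses. The extremal sources have only erased and noiseless bits, and an optimal response is to shear the reliability profile.

Three questions remain open. Our formula is a worst case over $q$, and a particular $q$ may cost much less, so a formula for each $q$ would be useful. For larger alphabets the best constant lies between $\kappa_\rho$ and $\sqrt6$, and we do not know whether binary alphabets are extremal. Finally, all of our upper bounds use independence, and it is not clear what should replace a ranking of coordinates for sources with memory.

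## References

[1] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[2] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[3] A. Mariona, H. Esfahanizadeh, R. G. L. D'Oliveira, and M. Médard, "A non-asymptotic analysis of mismatched guesswork," arXiv:2305.03850, 2023.

[4] R. Sundaresan, "Guessing under source uncertainty," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[5] S. Salamatian, L. Liu, A. Beirami, and M. Médard, "Mismatched guesswork," arXiv:1907.00531, 2019.

[6] H. K. Miyamoto, R. Combes, and S. Yang, "Mismatched exponents for deterministic and randomised noise-guessing decoding," arXiv:2606.26954, 2026.

[7] B. Razeghi, "Soft GRAND under channel uncertainty: Minimax posterior-envelope ordering and Gallager-exponent preservation," arXiv:2609.29688, 2026.

[8] K. R. Duffy, W. An, and M. Médard, "Ordered reliability bits guessing random additive noise decoding," *IEEE Trans. Signal Process.*, vol. 70, 2022.

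[9] Z. Li and W. Zhang, "ORBGRAND is exactly capacity-achieving via rank companding," arXiv:2512.00347, 2025.

[10] L. Wan and W. Zhang, "Performance analysis and optimal design of ORB-type GRAND algorithms," arXiv:2606.28030, 2026.

[11] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.

[12] W. Kotłowski, W. M. Koolen, and A. Malek, "Online isotonic regression," *Proc. COLT*, 2016.

## Appendix: Proof of Theorems 1 and 2 for $\rho=\infty$

For $\beta\ge0$, let $p^\beta$ be the source obtained by raising each nonzero odds ratio $p_i/(1-p_i)$ to the power $\beta$. Zero entries remain zero. This applies one nondecreasing map to every coordinate, so $K(p^\beta)\le K(p)$. The following lemma takes the place of Lemma 1(a).

**Lemma 5.** *If $P_p(z)>0$, then $R_p(z)\,P_{p^\beta}(z)\ge1/(57n^2)$ for some $\beta\ge0$.*

*Proof:* Discard the coordinates with $p_i=0$. Put $w_i=\ln\frac{1-p_i}{p_i}$, $w(y)=\sum_{i\in y}w_i$ and $\theta=w(z)$. Then $R_p(z)=\#\{y:w(y)\le\theta\}$ and $P_{p^\beta}(y)\propto e^{-\beta w(y)}$.

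The function $F(\beta)=P_{p^\beta}\{y:w(y)\le\theta\}$ is continuous and tends to $1$. If $F(0)\ge1/2$, then $\beta=0$ works because $P_{p^0}$ is uniform. Otherwise choose $\beta>0$ with $F(\beta)=1/2$.

Call $i$ *heavy* if $\beta w_i>\ln(8n)$. A sample from $P_{p^\beta}$ contains a heavy index with probability at most $1/8$. Let $Y$ and $Y'$ be independent samples. With probability at least $(3/8)^2$, neither contains a heavy index and $w(Y)\le\theta<w(Y')$.

Change $Y$ into $Y'$ one coordinate at a time, in a fixed order. Each intermediate pattern has law $P_{p^\beta}$. On the event above, the pattern just before the weight first exceeds $\theta$ belongs to
$$E=\{y:0\le\beta(\theta-w(y))\le\ln(8n)\}.$$
There are at most $n$ steps, so $P_{p^\beta}(E)\ge9/(64n)$. Every $y\in E$ is counted by $R_p(z)$ and has $P_{p^\beta}(y)\le8n\,P_{p^\beta}(z)$. Hence $R_p(z)P_{p^\beta}(z)\ge9/(512n^2)$. ∎

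*Proof of Theorem 1, continued:* Let $\bar p^\beta$ be obtained by rounding each entry of $p^\beta$ up to a multiple of $1/(2n)$. Then $P_{p^\beta}\le(1+1/n)^nP_{\bar p^\beta}\le e\,P_{\bar p^\beta}$. If $p\in\mathcal B(q,d)$, then $\bar p^\beta\in\mathcal B(\bar q^\beta,d)$.

Each entry of $\bar q^\beta$ is nonincreasing in $\beta$ and takes at most $n+1$ values. So there are at most $n^2+1$ distinct vectors $\bar q^\beta$. Apply Lemma 3 to each of them, with $\rho=\infty$ and with $\lambda,\mu$ within $1$ of the infimum in (3). Let $Q$ be the uniform mixture of the resulting laws, and let $G$ guess by decreasing $Q$. For $p\in\mathcal B(q,d)$, any $z$ with $P_p(z)>0$, and the $\beta$ of Lemma 5,
$$G(z)\le\frac1{Q(z)}\le\frac{(n^2+1)\,e^{\Lambda_\infty(n,d)+2}}{P_{p^\beta}(z)}\le57n^2(n^2+1)\,e^{\Lambda_\infty(n,d)+2}\,R_p(z).\qquad∎$$

*Proof of Theorem 2, continued:* Inequality (14) holds for $\rho=\infty$. Apply it to $p^\beta$, with $\beta$ from Lemma 5. Since $K(p^\beta)\le K(p)$,
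$$U(z)\le\frac1{Q^*(z)}\le\frac{e^{\Lambda_\infty(n,K(p))+\varepsilon_n}}{P_{p^\beta}(z)}\le57n^2\,e^{\Lambda_\infty(n,K(p))+\varepsilon_n}R_p(z).\qquad∎$$
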